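# Polynomial-Time Blind Identification of Stable Linear Systems with Partly Recoverable Sparse Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blind identification with sparse inputs was recently shown to be possible for noiseless, fully observed linear systems with no more inputs than states. We treat stable systems without these three restrictions. The inputs are independent and satisfy a cumulant condition that covers Bernoulli–Gaussian and Bernoulli–Laplace laws. The process and measurement noise are Gaussian, and the output spectrum has finite dynamic range $\kappa$. The difficulty of the problem is governed by the fraction $\rho$ of an input's variance that the optimal linear smoother could recover if the system were known. From one stationary output trajectory, our algorithm finds the impulse response of every input whose fraction is at least $\rho$, to accuracy $\varepsilon$ up to scale and delay. Its sample size and running time are polynomial in the dimensions, $\kappa$ and $1/(\rho\varepsilon)$, with degree $O(\rho^{-1}\log(2/\rho))$. No invertibility, minimum-phase or separation condition is needed. We prove that degree $\Omega(1/\rho)$ is necessary for every estimator. We also prove that for Bernoulli–Gaussian and similar inputs no fixed degree suffices, even with one input, one output and constant accuracy.

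## I. Introduction

Blind system identification asks for the dynamics of a system whose inputs were never recorded. We study the linear time invariant (LTI) model

$$
\begin{aligned}
x^{(t+1)}&=\mathbf Ax^{(t)}+\mathbf Bu^{(t)}+\mathbf Ew^{(t)},\\
y^{(t)}&=\mathbf Cx^{(t)}+\mathbf Du^{(t)}+\mathbf Fw^{(t)},
\end{aligned}\tag{1}
$$

with $n$ states, $m$ sparse inputs, $p$ outputs and Gaussian noise $w$. All six matrices are unknown, and the data are $y^{(0)},\dots,y^{(T-1)}$.

With recorded inputs, the Markov parameters can be learned in polynomial time from one trajectory [2], [3]. For unknown sparse inputs, Poe, Tadipatri, Haeffele and Vidal [1] proved that volume minimization identifies the system under a geometric condition, persistent scattering. They require $y=x$, no noise, and $\mathbf B$ of full column rank, and they leave general LTI systems, noise and overcompleteness as open directions.

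Their setting has a special feature: if the system were known, a linear filter would return the inputs exactly. Each of the three extensions can destroy this property. We ask how much of it is needed. For independent inputs, we show that any fixed fraction suffices, and that this fraction determines the exponent of the sample complexity up to a logarithm.

Earlier work covers other parts of the problem. Identification of non-Gaussian linear processes by higher-order spectra is classical, with asymptotic guarantees for square systems [4], [5]. Finite-sample results for single-input sparse deconvolution require an incoherent kernel and a vanishing sparsity rate [6], or an invertible filter and an initial guess [7]. For static overcomplete mixtures, Fourier PCA [8] needs well-conditioned tensor powers of the columns. Sum-of-squares methods [9], [10] allow unseparated columns, but their running time is then exponential in a power of $1/\varepsilon$. We know of no earlier guarantee that is polynomial in $1/\varepsilon$ for unseparated columns at a constant overcompleteness ratio, even without dynamics.

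Under the assumptions of Section II, we prove the following.

1. The impulse responses of all inputs with linear recoverability at least $\rho$ can be found with sample size and time $(2nmp\kappa/\rho\varepsilon)^{O(\rho^{-1}\log(2/\rho))}$ (Theorem III.1).
2. For small $\rho$ and $\varepsilon\le c\rho^3$, every estimator needs $\varepsilon^{-\Omega(1/\rho)}$ samples. The minimax error therefore decays as $T^{-\tilde\Theta(\rho)}$ (Theorem III.2 and Corollary III.1).
3. If the input law has an absolutely continuous component, no polynomial of fixed degree suffices even for $m=p=1$ and $\varepsilon=0.4$ (Theorem III.3).

These guarantees are statistical and approximate, so they do not contain the deterministic exact theorem of [1].

Several of our tools have precedents. Reweighting by a random Gaussian contraction comes from [9], [10]. Polynomials that vanish on a few atoms, and lower bounds from colliding atoms, are standard for finite mixtures [11]–[13]. Our acceptance test is a regularized Christoffel function [14]. Hiding phases from low-order moments is the lower-bound mechanism in multi-reference alignment [15]. That work uses independent observations and high noise, whereas Theorem III.3 concerns one dependent trajectory and allows vanishing noise.

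### A. Notation

We write $[K]=\{0,\dots,K-1\}$, and $\|\cdot\|$ for the Euclidean, $\ell_2$ or operator norm. The unit delay on sequences is $S$, total variation distance is $\mathrm{TV}$, and $\mathrm{cum}_j$ is the $j$th cumulant. Angles are taken between lines. The positive constants $c,C$ may change from line to line. They depend only on the parameter $\gamma$ of Definition II.2, except in Theorem III.3, where they depend on the input law. Running times count exact real operations, with elementary functions, Gaussian sampling and symmetric eigendecomposition available at polynomial cost.

## II. Background

### A. Linear Recoverability

Throughout, $\mathbf A$ has spectral radius below one and (1) is in its stationary regime. The variables $u_i^{(t)}$ are independent, with law $\nu_i$ of mean zero and variance one. The vectors $w^{(t)}$ are independent standard Gaussians, independent of $u$. We may take $w^{(t)}\in\mathbb R^{n+p}$.

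Input $i$ has impulse response $g_i$, with $g_i(0)=\mathbf D_i$ and $g_i(t)=\mathbf C\mathbf A^{t-1}\mathbf B_i$ for $t\ge1$. Its frequency response is $G_i(\omega)$. We assume that the spectral density $\Phi$ of $y$ satisfies

$$I\preceq\Phi(\omega)\preceq\kappa I\quad\text{for all }\omega.\tag{2}$$

Thus the units of $y$ are set by its spectral floor. If there is no floor, one can add white noise to the data and apply the results to the noisier system.

**Definition II.1 (Recoverability).** Let $\mathcal Y\subset L^2$ be the closed span of all past and future outputs. The *recoverability* of input $i$ is

$$\rho_i:=\|P_{\mathcal Y}u_i^{(0)}\|_{L^2}^2=\frac1{2\pi}\int_{-\pi}^{\pi}G_i^*\Phi^{-1}G_i\,d\omega .$$

This is the $R^2$ of the Wiener smoother, known in econometrics as the degree of recoverability [16]. The formula gives $\rho_i\ge\|g_i\|^2/\kappa$ and $\sum_i\rho_i\le p$. With one sensor, $\rho_i$ is the average share of the output spectrum due to input $i$.

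**Remark II.1.** Suppose $y=x$, as in [1], and $\mathbf E=\sigma I$. Then $\mathcal Y$ is spanned by the entries of $\mathbf Bu^{(t)}+\sigma w^{(t)}$, so

$$\rho_i=\mathbf B_i^\top(\mathbf B\mathbf B^\top+\sigma^2I)^{-1}\mathbf B_i$$

for every stable $\mathbf A$. If $\mathbf B$ has full column rank, this tends to $1$ as $\sigma\to0$. If $\mathbf B$ is an overcomplete unit-norm tight frame, it equals $(m/n+\sigma^2)^{-1}$.

### B. Cumulants of Sparse Inputs

Gaussian inputs cannot be told apart from the noise, so we need a quantitative form of non-Gaussianity.

**Definition II.2 (Regular Inputs).** Let $0<\gamma\le1$. The laws $\nu_i$ are *$\gamma$-regular* if both conditions below hold.

1. For $u\sim\nu_i$ and $|s|<\gamma$, we have $\log\mathbb Ee^{su}=\sum_{j\ge2}c_j(\nu_i)s^j$, with $|c_j(\nu_i)|\le\gamma^{-j}$.
2. Every run of $\lceil1/\gamma\rceil$ consecutive even integers $j\ge4$ contains a *good order*: one at which all the $c_j(\nu_i)$ have the same sign and modulus at least $\gamma^j$.

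The first condition implies

$$|\log\mathbb Ee^{su}|\le2|s|^2/\gamma^2\qquad(s\in\mathbb C,\ |s|\le\gamma/2).\tag{3}$$

**Proposition II.1.** Each of the following is $\gamma$-regular for some $\gamma>0$ independent of $m$:

1. any common sub-Gaussian law that is not Gaussian, in particular the Bernoulli–Gaussian law of any rate $\theta\in(0,1)$;
2. Bernoulli–Laplace laws with arbitrary rates $\theta_i\in[\theta_0,1]$, where $\theta_0>0$.

*Proof.* See the appendix. ∎

## III. Blind Identification of Recoverable Inputs

As in [1], we identify the columns of the system up to scale and order. With general dynamics, a delay of each input is also invisible. For nonzero sequences put

$$\operatorname{dist}(g,g'):=\inf_{\tau\in\mathbb Z}\sin\angle(g,S^\tau g').$$

This satisfies the triangle inequality, since the sine is the operator-norm distance between two rank-one projectors.

**Definition III.1.** A list of nonzero finitely supported sequences *$(\rho,\varepsilon)$-identifies* the system if

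1. every $g_i$ with $\rho_i\ge\rho$ is within distance $\varepsilon$ of a member, and
2. every member is within distance $\varepsilon$ of some nonzero $g_i$.

**Theorem III.1.** Let $n,m,p\ge1$ and $\rho,\varepsilon\in(0,1]$, and put $\Lambda:=2nmp\kappa/(\rho\varepsilon)$. There is a randomized algorithm, given only these parameters and $\gamma$, with the following guarantee. For every stationary stable system (1) with $\gamma$-regular inputs that satisfies (2), it reads

$$T=\Lambda^{C\rho^{-1}\log(2/\rho)}$$

consecutive outputs and runs in time $T^C$. With probability at least $0.9$, it returns a list of at most $m$ sequences that $(\rho,\varepsilon)$-identifies the system.

The proof occupies Section IV. Upper bounds on $n$ and $m$ suffice, and inputs with $\rho_i<\rho$ may be present. If all $\rho_i\ge\rho$ and the $g_i$ are more than $2\varepsilon$ apart, the list is in bijection with the columns. For example, by Remark II.1 the theorem gives polynomial time for fully observed systems whose input matrix is a unit-norm tight frame, at any fixed ratio $m/n$ and noise level.

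**Table I.** Comparison of guarantees.

| Work | Setting | Main condition | Conclusion |
|---|---|---|---|
| [1] | Full state, no noise, $m\le n$ | Persistent scattering | Exact identifiability |
| [6] | Finite kernel, $m=p=1$, no noise | Incoherence, vanishing sparsity rate | Exact recovery in polynomial time |
| [10] | Static, overcomplete | Unit columns, bounded operator norm | Polynomial time for fixed $\varepsilon$ |
| Theorem III.1 | Stable LTI, Gaussian noise, any $m,p$ | Independent regular inputs, (2), fixed $\rho$ | Time polynomial in $n,m,p,\kappa,1/\varepsilon$ |

The exponent in Theorem III.1 is optimal up to its logarithm.

**Theorem III.2.** Let all inputs have a known $\gamma$-regular law. Let $\rho\le1/12$, $\varepsilon\le c\rho^3$ and $T\le\varepsilon^{-1/(48\rho)}$. There are two systems with $n=p=1$, $\kappa=6$, $m\le1/\rho$ and all $\rho_i\ge\rho$ such that no estimator using $T$ outputs $(\rho,\varepsilon)$-identifies each of them with probability above $3/4$.

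*Proof.* Put $m=\lfloor1/(6\rho)\rfloor\ge1/(12\rho)$ and $\delta=12m\varepsilon\le1/2$. For $i\in[m]$ let

$$z_i=\cos\frac{(2i+1)\pi}{2m},\qquad z_i'=\cos\frac{2\pi i}{m}.$$

These are the roots of $T_m$ and of $T_m-1$, where $T_m$ is the Chebyshev polynomial. Hence all symmetric polynomials of degree below $m$ agree on $z$ and $z'$.

The first system has the two-tap responses $g_i=(1,\delta z_i)/\sqrt m$ and white measurement noise of variance $2$. The second uses $z'$. In both, $2\le\Phi\le6$ and $\rho_i\ge1/(6m)\ge\rho$.

Choose $z_i$ with $\arccos z_i\in[\pi/4,3\pi/4]$. This angle differs from every $\arccos z_l'$ by at least $\pi/(2m)$, so $|z_i-z_l'|\ge1/(3m)$. It follows that $\sin\angle(g_i,g_l')\ge\delta/(4m)=3\varepsilon$. At nonzero delays the cosine is at most $1/2$. So no list identifies both systems.

Let $X=\sum_iu_i(1,\delta z_i)/\sqrt m+\zeta$ with $\zeta\sim N(0,I_2)$, and define $X'$ from $z'$. The first output process has the law of $X_1^{(t)}+X_2^{(t-1)}$ for independent copies $X^{(t)}$, and likewise the second. The two trajectory laws are therefore within $(T+1)\mathrm{TV}(X,X')$.

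Let $\chi$ be the characteristic function of an input. The characteristic functions of $X$ and $X'$ differ at $\xi$ by $e^{-\|\xi\|^2/2}h(\delta)$, where

$$h(s)=\prod_i\chi\Big(\frac{\xi_1+sz_i\xi_2}{\sqrt m}\Big)-\prod_i\chi\Big(\frac{\xi_1+sz_i'\xi_2}{\sqrt m}\Big).$$

By (3), $h$ is analytic and bounded by $4$ on $|s|\le R:=\gamma/(2+2\|\xi\|)$. The $k$th Taylor coefficient of each product is the same symmetric polynomial of degree $k$, evaluated at $z$ or $z'$. So $h$ vanishes to order $m$ at zero. The Schwarz lemma gives $|h(\delta)|\le4(\delta/R)^m$, a bound that is trivial when $\delta>R$.

By Fourier inversion, the densities differ by at most $\Delta=(C\sqrt m\,\delta)^m$. Both laws have second moment at most $4$. Splitting the plane at radius $\Delta^{-1/4}$ gives $\mathrm{TV}(X,X')\le6\sqrt\Delta$. Since $\varepsilon\le c\rho^3$, the trajectory laws are within $12T\sqrt\Delta\le T\varepsilon^{m/4}/2\le1/2$. The two success probabilities thus sum to at most $3/2$. ∎

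**Corollary III.1.** Fix $\rho\le1/12$, $\kappa\ge6$, $n,p\ge1$, $m\ge1/\rho$ and a common $\gamma$-regular input law. Consider all stable systems of at most these dimensions that satisfy (2). Let $\varepsilon_\star(T)$ be the infimal $\varepsilon$ for which one estimator $(\rho,\varepsilon)$-identifies each of them with probability $0.9$ from $T$ outputs. For all large $T$,

$$T^{-48\rho}\le\varepsilon_\star(T)\le T^{-c\rho/\log(2/\rho)}.$$

*Proof.* Solve the bounds of Theorems III.1 and III.2 for $\varepsilon$. ∎

Theorem III.2 uses many nearly equal columns. The next result shows that the exponent must grow even when there is only one column.

**Theorem III.3.** Let $\nu$ be a regular law with a nonzero absolutely continuous component. For every integer $k\ge C$ there are stable scalar impulse responses $g,g'$ with these properties:

1. they have order at most $Ck^2$, $\ell_2$ norm in $[1/2,2]$ and peak gain at most $e^{Ck}$;
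2. $\operatorname{dist}(g,g')\ge0.9$;
3. with i.i.d. inputs of law $\nu$ and white Gaussian measurement noise of any standard deviation $\sigma\ge e^{-k^2}$, the laws of their first $T\le e^{k^2}$ stationary outputs are within total variation $e^{-k^2}$.

*Proof.* See the appendix. ∎

Take $\sigma=1$ and $\varepsilon=0.4$. Then $\kappa$, $1/\rho$ and $\Lambda$ are at most $e^{Ck}$, so identification needs at least $\Lambda^{c\log\Lambda}$ samples. No bound that is polynomial in all the parameters is possible.

## IV. Algorithmic Implementation

A window of outputs is a static mixture of infinitely many delayed columns. After whitening, only $O(1/\rho)$ of them can correlate appreciably with any given vector. We use this fact twice: to generate candidates in low-dimensional subspaces, and to test each candidate with a polynomial of degree $O(1/\rho)$. Set

$$\beta=\frac{\gamma^2\sqrt\rho}{2},\quad N=\Big\lceil\frac{16}{\beta^2}\Big\rceil,\quad\eta=\frac{\varepsilon}{20\sqrt\kappa},\quad\ell=2\Big\lceil\frac{5000\,n\kappa}{\beta^2\varepsilon^2}\Big\rceil,\quad L=3\ell,\quad d=pL.$$

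### A. Reduction to a Window

Let $Y\in\mathbb R^d$ stack $y^{(0)},\dots,y^{(L-1)}$, and let $\Sigma$ be its covariance. By (2), $I\preceq\Sigma\preceq\kappa I$. The vector $a_{i,\tau}:=\mathbb E[Yu_i^{(\tau)}]$ is the restriction of $S^\tau g_i$ to $[L]$, and $\sum_{i,\tau}a_{i,\tau}a_{i,\tau}^\top\preceq\Sigma$.

The next proposition replaces the projection off the observed states used in [1]. Hidden states cost at most $2n$ dimensions per window, whatever the poles and zeros are.

**Proposition IV.1.** For each $i$, the numbers $\rho_i-a_{i,\tau}^\top\Sigma^{-1}a_{i,\tau}$, $\tau\in[L]$, are nonnegative and sum to at most $2n$.

*Proof.* Let $\mathcal W\subset\mathcal Y$ be the span of the entries of $Y$, and let $u=u_i^{(\tau)}$ with $\tau\in[L]$. Then $a_{i,\tau}^\top\Sigma^{-1}a_{i,\tau}=\|P_{\mathcal W}u\|^2\le\rho_i$.

Let $\mathcal O$ be the closed span of the inputs and noises at times outside $[L]$. Let $\mathcal Z$ be spanned by the entries of $y^{(t)}-\mathbf C\mathbf A^tx^{(0)}$, $t\in[L]$, and of $x^{(L)}-\mathbf A^Lx^{(0)}$. Then $\mathcal Z\perp\mathcal O$, $u\perp\mathcal O$ and $\mathcal Y\subset\mathcal Z\oplus\mathcal O$.

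Adjoining $x^{(0)}$ and $x^{(L)}$ to $\mathcal W$ gives a space $\mathcal W\oplus\mathcal N\supset\mathcal Z$ with $\dim\mathcal N\le2n$. Thus

$$\rho_i\le\|P_{\mathcal Z}u\|^2\le\|P_{\mathcal W}u\|^2+\|P_{\mathcal N}u\|^2.$$

The $u_i^{(\tau)}$ are orthonormal, so the last terms sum to at most $2n$. ∎

Put $\delta=\Lambda^{-C_1N\log(2/\rho)}$ for a large constant $C_1$. By Lemma A.2, the stated trajectory length suffices to estimate $\mathrm{cum}_j\langle v,Y\rangle/j!$ within $C^j\delta$, simultaneously for all $j\ge2$ and all $v$ with $v^\top\Sigma v\le1$. This holds with probability at least $0.98$, and we condition on data for which it holds.

The case $j=2$, applied to sums and differences of coordinate vectors divided by $2\sqrt\kappa$, gives a symmetric $\hat\Sigma$ with $\|\hat\Sigma-\Sigma\|\le1/4$. Let $K=(4\hat\Sigma/3)^{-1/2}$. Then

$$\tfrac12\Sigma^{-1}\preceq K^2\preceq\Sigma^{-1},\qquad\|K\|\le1,\qquad\|K^{-1}\|\le\sqrt{2\kappa}.\tag{4}$$

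For even $j\ge4$, the *atoms of order $j$* are the vectors

$$b=\gamma|c_j(\nu_i)|^{1/j}Ka_{i,\tau},\qquad\text{with signs }s_b=\operatorname{sign}c_j(\nu_i).$$

Changing $j$ only rescales each atom. At every order,

$$\sum_bbb^\top\preceq I.\tag{5}$$

In particular, for a unit vector $e$, at most $N$ atoms have $|\langle b,e\rangle|\ge\beta/4$. Define

$$M_j(v_1,\dots,v_j)=\sum_bs_b\prod_{h=1}^j\langle b,v_h\rangle .$$

Gaussian noise has no cumulants beyond the second, so $M_j(v,\dots,v)=\gamma^j\,\mathrm{cum}_j\langle Kv,Y\rangle/j!$. The polarization identity uses $2^j$ diagonal values and amplifies errors by at most $j^j/j!\le e^j$. Hence we can evaluate $M_j$ on any unit vectors with error at most $C^j\delta$.

### B. Generating Candidates

For a unit vector $e$ and $0<\theta\le1$, the procedure $\mathrm{Expand}(e,\theta)$ runs over both signs and the first $\lceil1/\gamma\rceil$ even orders $j\ge2\log_2(16/(\beta\theta))$. For each choice, it computes a symmetric estimate $\hat W$ of

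$$W=\pm M_j(e,\dots,e,\cdot,\cdot).$$

It then outputs a $\theta/2$-net of the unit sphere in the span $V$ of the top $N$ eigenvectors of $\hat W$. A grid gives such a net with at most $(C\sqrt N/\theta)^N$ points.

**Proposition IV.2.** Let $j$ be a good order used by $\mathrm{Expand}(e,\theta)$. Let $b_0$ be an atom of order $j$ with $\|b_0\|\ge\beta$ and $|\langle b_0,e\rangle|\ge\alpha>0$. Suppose that at most $N$ atoms have $|\langle b,e\rangle|>\alpha/2$, and that $\|\hat W-W\|\le(\alpha/2)^{j-2}$. Then some output is within $\theta$ of $b_0/\|b_0\|$.

*Proof.* For the correct sign, $W=\sum_b\langle b,e\rangle^{j-2}bb^\top$. By (5), $W$ is within $(\alpha/2)^{j-2}$ of a matrix of rank at most $N$. So the $(N+1)$st eigenvalue of $\hat W$ is at most $2(\alpha/2)^{j-2}$. For every unit $v\perp V$,

$$\alpha^{j-2}\langle b_0,v\rangle^2\le v^\top Wv\le3(\alpha/2)^{j-2}.$$

Thus $b_0/\|b_0\|$ is within $2^{2-j/2}/\beta\le\theta/4$ of $V$, and within $\theta/2$ of its unit sphere. ∎

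### C. Testing a Candidate

Fix a unit vector $e$. For each atom put

$$x_b=\langle b,e\rangle,\qquad r_b^2=\|b\|^2-x_b^2,\qquad t_b=\frac{Nr_b^2}{\eta^2x_b^2}.$$

The procedure $\mathrm{Test}(e)$ runs over both signs and the first $\lceil1/\gamma\rceil$ even orders with

$$2^j\ge256\,(N/\eta^2)^{2N}(4/\beta)^{4N+2}.\tag{6}$$

For each choice, it sets $\mu=(\beta/2)^j/32$ and computes a symmetric estimate $\hat H$ of the Hankel matrix

$$H_{hk}=\pm\sum_bs_b\,x_b^{\,j-2(h+k)}(Nr_b^2/\eta^2)^{h+k},\qquad0\le h,k\le N.$$

Expanding $r_b^2$ in an orthonormal basis of $e^\perp$ writes each entry as $\pm(N/\eta^2)^{h+k}$ times a sum of at most $d^{2N}$ values of $M_j$ on unit vectors. The test accepts if, for some choice of sign and order,

$$\hat H+\mu I\succeq8\mu\operatorname{diag}(1,0,\dots,0).\tag{7}$$

**Proposition IV.3.** Suppose $\|\hat H-H\|\le\mu/2$ for every choice.

1. If the test accepts, some atom has $\|b\|\ge\beta/4$ and $\sin\angle(b,e)\le\eta$.
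2. The test accepts if, at a good order that it uses, some atom has $\|b_0\|\ge\beta$ and $\big\|e-b_0/\|b_0\|\big\|\le\eta/(8\sqrt N)$.

*Proof.* Identify $q\in\mathbb R^{N+1}$ with the polynomial $q(t)=\sum_hq_ht^h$. Then

$$q^\top Hq=\pm\sum_{b:\,x_b\ne0}s_b\,x_b^j\,q(t_b)^2.$$

By scaling and continuity, (7) says that $q^\top(\hat H+\mu I)q\ge8\mu$ whenever $q_0=1$.

(1) Suppose there is no such atom. At most $N$ atoms have $|x_b|\ge\beta/4$, and each of them has $t_b>N$. Let $q(t)=\prod(1-t/t_b)$, the product running over these atoms. Then $q_0=1$ and $|q_h|\le1/h!$, so $\|q\|^2\le4$ and $\|q\|_1^2\le8$. Only atoms with $|x_b|<\beta/4$ contribute to $q^\top Hq$. Using $|x_b|,r_b\le1$, then (5), then (6),

$$|q^\top Hq|\le8(N/\eta^2)^{2N}\sum_{|x_b|<\beta/4}x_b^{j-4N}\le8(N/\eta^2)^{2N}(\beta/4)^{j-4N-2}\le\mu.$$

Hence $q^\top(\hat H+\mu I)q\le7\mu$. This applies to every choice, so the test rejects.

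(2) Here $|x_{b_0}|\ge\beta/2$ and $t_{b_0}\le1/16$. For the correct sign, all terms of $q^\top Hq$ are nonnegative. So

$$q^\top(\hat H+\mu I)q\ge32\mu\,q(t_{b_0})^2+\tfrac12\mu\|q\|^2.$$

Let $q_0=1$. If $\|q\|\ge4$, the second term is at least $8\mu$. Otherwise $|q(t_{b_0})-1|\le2t_{b_0}\|q\|\le1/2$, and the first term is at least $8\mu$. ∎

The polynomial in part (1) vanishes on the competing atoms however close they are to one another. This is why no separation is needed.

### D. The Algorithm

1. Compute $K$.
2. Draw $\Lambda^{CN}$ independent vectors $\zeta\sim N(0,I_d)$, and run $\mathrm{Expand}(\zeta/\|\zeta\|,1)$ on each.
3. Run $\mathrm{Expand}(\cdot,\eta/(8\sqrt N))$ on every output of step 2.
4. For each output $e$ of step 3 that passes $\mathrm{Test}$, form $f=K^{-1}e/\|K^{-1}e\|$, viewed as a sequence on $[L]$. Keep $f$ if its restriction to the times $[\ell,2\ell)$ has norm at least $1/2$.
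5. Greedily select a maximal subset of the kept sequences with pairwise distances above $2\varepsilon/3$, and return it.

*Proof of Theorem III.1.* We use two facts. By Lemma A.1 and the choice of $\ell$,

$$\sum_{t\ge\ell}\|g_i(t)\|^2\le\Big(\frac{\beta\varepsilon}{100}\Big)^2,\qquad\sum_{t\ge\ell/2}\|g_i(t)\|^2\le2\Big(\frac{\beta\varepsilon}{100}\Big)^2.\tag{8}$$

Also, an invertible matrix multiplies the sine of an angle by at most its condition number. So (4) gives

$$\sin\angle(e,Ka)\le\eta\quad\Longrightarrow\quad\sin\angle(f,a)\le\varepsilon/12.\tag{9}$$

*Precision and cost.* We have $d,N,1/\eta\le\Lambda^C$. The required precisions are as follows.

- Step 2 uses $j\le C\log(2/\rho)$. Below we apply Proposition IV.2 there with $\alpha\ge\beta/(1+2\sqrt d)$, and we need $dC^j\delta\le(\alpha/2)^{j-2}$.
- Step 3 uses $j\le C\log\Lambda$, and needs the same inequality with $\alpha=\beta/2$.
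- Step 4 uses $j\le CN\log\Lambda$, and needs $(N+1)(Nd/\eta^2)^{2N}C^j\delta\le\mu/2$.

All three hold when $C_1$ is large. There are at most $\Lambda^{CN}$ candidates and cumulant evaluations. Since $N\le C/\rho$, Lemma A.2 gives the stated sample size and running time.

*Every kept sequence is near a column.* By Proposition IV.3(1), (4) and (9), there is $a=a_{i,\tau}$ with $\|a\|\ge\beta/4$ and $\sin\angle(f,a)\le\varepsilon/12$. Since $f$ was kept, $a$ has norm at least $\|a\|/4\ge\beta/16$ on $[\ell,2\ell)$. Causality then forces $\tau<2\ell$, and (8) forces $\tau\ge0$. By (8) again, the part of $S^\tau g_i$ outside the window has norm at most $\beta\varepsilon/100$. Therefore

$$\operatorname{dist}(f,g_i)\le\varepsilon/12+\varepsilon/25\le\varepsilon/3.\tag{10}$$

*Every recoverable column is near a kept sequence.* Let $\rho_i\ge\rho$. Proposition IV.1 gives $\tau\in[\ell,3\ell/2)$ such that $a=a_{i,\tau}$ satisfies $a^\top\Sigma^{-1}a\ge\rho-4n/\ell\ge\rho/2$. By (4), its atom $b_0$ has norm at least $\beta$ at every good order. Put $v=Ka/\|Ka\|$.

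Fix a good order used in step 2. Write $\zeta=\lambda v+\zeta^\perp$ with $\zeta^\perp\perp v$, and let $h=\sqrt{2\log(8d)}$. By (5), $\|b\|\le1$ and $\sum_b\|b\|^2\le d$. Hence

$$\sum_b\mathbb P\big(|\langle b,\zeta^\perp\rangle|>h\big)\le\sum_{b\ne0}2e^{-h^2/(2\|b\|^2)}\le2e^{-h^2/2}\sum_b\|b\|^2\le\frac14 .$$

Also $\|\zeta^\perp\|\le2\sqrt d$ with probability at least $3/4$. Independently, $\lambda\ge4h/\beta$ with probability at least $(8d)^{-CN}$. So with probability at least $0.99$, for every such $i$ one of the draws satisfies all of

$$\sup_b|\langle b,\zeta^\perp\rangle|\le h,\qquad\|\zeta^\perp\|\le2\sqrt d,\qquad\lambda\ge4h/\beta.$$

For that draw, put $\alpha=\lambda\beta/\|\zeta\|\ge\beta/(1+2\sqrt d)$. Then $|\langle b_0,\zeta\rangle|\ge\alpha\|\zeta\|$. All but at most $N$ atoms have $|\langle b,v\rangle|<\beta/4$, and these satisfy

$$|\langle b,\zeta\rangle|\le\lambda\beta/4+h\le\alpha\|\zeta\|/2.$$

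By Proposition IV.2, step 2 outputs a unit vector $e'$ with $\|e'-v\|\le1$, that is, $\langle e',v\rangle\ge1/2$.

By (5), Proposition IV.2 applies to $e'$ with $\alpha=\beta/2$. So step 3 outputs some $e$ within $\eta/(8\sqrt N)$ of $v$. This $e$ passes the test by Proposition IV.3(2). We have $\|a\|\ge\beta$, and by (8) the norm of $a$ outside $[\ell,2\ell)$ is at most $\beta\varepsilon/50$. With (9), this shows that $f$ is kept and satisfies (10).

*Selection.* By maximality, every kept sequence is within $2\varepsilon/3$ of a selected one. This gives both parts of Definition III.1. No two selected sequences are within $\varepsilon/3$ of the same column, so there are at most $m$ of them. The total failure probability is at most $0.03$. ∎

## V. Conclusions

For stable systems with independent regular inputs and a spectral floor, noise, hidden states and overcompleteness affect the exponent of blind identification through the linear recoverability $\rho$. Every fixed $\rho>0$ allows polynomial time, and for small $\rho$ the optimal exponent lies between $c/\rho$ and $C\rho^{-1}\log(2/\rho)$. Our algorithm is meant to establish this complexity and is not practical as stated. It remains open to remove the logarithm, to allow dependent inputs, and to decide whether a volume criterion like that of [1] attains the same rate.

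## Appendix: Proofs and Lemmata

*Proof (Proposition II.1).* (1) The function $\mathcal M(s)=\mathbb Ee^{su}$ is entire of order at most two. If it had no zero, Hadamard's factorization theorem would make the law Gaussian.

Write $\mathcal M(s)\mathcal M(-s)=F(s^2)$, so that $\log F(z)=2\sum_kc_{2k}z^k$. Let $z_1,\dots,z_Q$ be the distinct zeros of $F$ of least modulus $R$, with multiplicities $m_l$. For some $R'>R$,

$$2k\,c_{2k}=-\sum_lm_lz_l^{-k}+O(R'^{-k}).$$

The Vandermonde matrix of the unimodular numbers $R/z_l$ is invertible. Hence any $Q$ consecutive values of $k$ include one at which the sum has modulus at least $c'R^{-k}$, with $c'>0$ fixed. So good orders have bounded gaps once $\gamma$ is small. The upper bound on the $c_j$ follows from Cauchy's estimate near zero.

(2) With $a=1/(2\theta_i)$, we have $\mathbb Ee^{su}=(1-(1-\theta_i)as^2)/(1-as^2)$. The odd coefficients vanish, and $c_{2k}=a^k(1-(1-\theta_i)^k)/k$. This lies between $\theta_02^{-k}/k$ and $(2\theta_0)^{-k}$. ∎

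**Lemma A.1 (Memory).** For every integer $\ell\ge1$, $\sum_{t\ge\ell}\|g_i(t)\|^2\le n\kappa/\ell$. The impulse response from any one input or noise coordinate to any one output has $\ell_1$ norm at most $(2n+1)\sqrt\kappa$.

*Proof.* By (2), all these responses have peak gain at most $\sqrt\kappa$. Their Hankel operators therefore have rank at most $n$ and norm at most $\sqrt\kappa$. For $g_i$, the squared Hilbert–Schmidt norm is $\sum_tt\|g_i(t)\|^2\le n\kappa$, which gives the first claim. For a scalar response, the diagonal and first superdiagonal contain all terms with $t\ge1$. Each of the two has $\ell_1$ norm at most the nuclear norm, which is at most $n\sqrt\kappa$. The term $t=0$ is at most $\sqrt\kappa$. ∎

**Lemma A.2 (Cumulants from One Trajectory).** Let $0<\delta\le1/2$ and $T\ge(nmd\kappa/\delta)^C$. With probability at least $0.98$, the following holds for all $j\ge2$ and all $v$ with $v^\top\Sigma v\le1$: an estimate of $\mathrm{cum}_j\langle v,Y\rangle/j!$ with error at most $C^j\delta$ can be computed in time polynomial in $T$.

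*Proof.* Let $Y_t$ be the $T'=T-L+1$ observed windows, and put $\hat\chi(v)=T'^{-1}\sum_te^{\mathrm i\langle v,Y_t\rangle}$. Fix $\|v\|\le1$. By Lemma A.1, $\langle v,Y_t\rangle$ is a filter of the independent input and noise variables $\xi_a$, with total $\ell_1$ norm at most

$$h:=\sqrt d\,(m+n+p)(2n+1)\sqrt\kappa .$$

So $T'\hat\chi(v)$ is Lipschitz in $\xi_a$ with constants $h_a\le h$ satisfying $\sum_ah_a\le T'h$.

Reveal the variables one at a time. The Doob martingale increments are bounded by $h_a(|\xi_a|+1)$. By (3), their real and imaginary parts have conditional moment generating function at most $e^{C\lambda^2h_a^2}$ for $|\lambda|\le c/h$. Chernoff's bound gives, for $\delta'\le1$,

$$\mathbb P\big(|\hat\chi(v)-\mathbb E\hat\chi(v)|>\delta'\big)\le4e^{-cT'\delta'^2/h^2}.$$

By Markov's inequality, $\hat\chi$ and its mean are $100\sqrt{\kappa d}$-Lipschitz with probability at least $0.99$. A union bound over a net of size $(C\kappa d/\delta')^d$ then gives accuracy $\delta^{C_2}$ on the whole unit ball with probability at least $0.98$. Here $C_2$ can be any prescribed constant.

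Now let $v^\top\Sigma v\le1$, so that $\|v\|\le1$. By independence and (3),

$$\psi(z)=\log\mathbb Ee^{\mathrm iz\gamma\langle v,Y\rangle/2}$$

is analytic and bounded by $1/2$ on $|z|\le1$. The principal logarithm of $\hat\chi$ gives its values at the nodes $k/(8J)$, $0\le k\le J$, within $C\delta^{C_2}$.

Interpolate these values by a polynomial of degree $J$. On $|z|=1/2$, Hermite's remainder formula bounds the error for exact data by $(5/7)^{J+1}$. On the same circle, the Lagrange basis polynomials have moduli summing to at most $(10J)^J/J!\le(10e)^J$. Take $J=\lceil C\log(1/\delta)\rceil$ and then $C_2$ large, so that the total error is at most $\delta$. By Cauchy's estimate, the $j$th Taylor coefficient is recovered within $2^j\delta$. Divide it by $(\mathrm i\gamma/2)^j$ and take the real part. ∎

*Proof (Theorem III.3).* The two responses occupy the same narrow frequency bands, with different phases. We pass from one to the other by changing the phases slowly in time.

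*Step 1: frequencies and phases.* Let $r=100k$, and choose a prime $q\in(550^k,2\cdot550^k]$. The number of $\mathbf n\in\mathbb Z^r$ with $\|\mathbf n\|_1\le k$ is at most $2^k\binom{r+k}{k}<550^k$. For uniform $\omega\in(2\pi/q)[q]^r$, each such nonzero $\mathbf n$ has $\langle\mathbf n,\omega\rangle\in2\pi\mathbb Z$ with probability $1/q$. So we can fix $\omega$ with

$$|1-e^{\mathrm i\langle\mathbf n,\omega\rangle}|\ge1/q\qquad(0<\|\mathbf n\|_1\le k).\tag{11}$$

Next take $\phi$ uniform in $[-\pi,\pi]^r$. Since $2qe^{-8k}<1$, Hoeffding's inequality and a union bound over $\tau$ modulo $q$ let us fix $\phi$ with

$$\Big|\frac1r\sum_l\cos(\omega_l\tau+\phi_l)\Big|\le0.4\qquad(\tau\in\mathbb Z).\tag{12}$$

*Step 2: the systems.* Let $M=\lceil e^{C_0k}\rceil$. We choose $C_0$ large and then take $k$ large. Within this proof, $c$ and $C$ do not depend on $C_0$.

Let $E(x)=E_k(x)=x^ke^{-x}/k!$ for $x\ge0$, and zero otherwise. It is unimodal with values in $[0,1]$. Since $E_k'=E_{k-1}-E_k$, its $(k-1)$st derivative is $2^k$-Lipschitz. For $\alpha\in[0,1]$ define

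$$g_\alpha(t)=\Gamma^{-1}E(t/M^2)\sum_l\cos(\omega_lt+\alpha\phi_l),\qquad\Gamma^2=\frac{rM^2}{2}\int E^2 .$$

As $\int E^2\ge1/(4k+2)$, we have $\Gamma\ge M$. Take $g=g_0$ and $g'=g_1$. Each is stable, of order at most $2r(k+1)$, with peak gain at most $\|g_\alpha\|_1\le2rM$.

In $\langle g_\alpha,S^\tau g_{\alpha'}\rangle$, the product of the two cosine sums is $q$-periodic and bounded by $r^2$. By (11), its mean is $\frac12\sum_l\cos(\omega_l\tau+(\alpha-\alpha')\phi_l)$. The product of the envelopes has total variation at most $4$, so by Abel summation, replacing the periodic factor by its mean costs $O(r^2q/M^2)$. Moreover, $\sum_tE(t/M^2)^2=M^2\int E^2+O(1)$. Cauchy–Schwarz and (12) now give

$$\|g_\alpha\|^2=1+O(r^2q/M^2),\qquad|\langle g_1,S^\tau g_0\rangle|\le0.4+O(r^2q/M^2).$$

This proves claims 1 and 2.

*Step 3: intermediate processes.* Let $\vartheta$ be the distribution function of a sum of $k+1$ independent uniform variables on $[0,1/(k+1)]$. It is $C^k$, rises from $0$ to $1$ on $[0,1]$, and satisfies $|\vartheta^{(j)}|\le(2k+2)^j$ for $j\le k$. For $i\in\mathbb Z$, put $\alpha_i(\tau)=\vartheta(\tau/M-i)$, and let $Q_i$ be the law of

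$$\Big(\sum_\tau u^{(\tau)}g_{\alpha_i(\tau)}(t-\tau)+\sigma w^{(t)}\Big)_{t\in[T]}.$$

We use the elementary bound

$$\mathrm{TV}(X+\sigma w,X'+\sigma w)\le\mathbb E\|X-X'\|/\sigma,\tag{13}$$

valid when $w$ is standard Gaussian and independent of $(X,X')$.

For $i=\lceil T/M\rceil$, $Q_i$ is the output law of $g$. For $i=-M^2-1$, the process differs from the output of $g'$ only through inputs before time $-M^3$. Since $E(x)\le2^ke^{-x/2}$, (13) bounds this difference by $e^{Ck^2-M/2}$. There are at most $2e^{k^2}$ indices between these two. It therefore suffices to prove

$$\mathrm{TV}(Q_{i-1},Q_i)\le3e^{-4k^2}.\tag{14}$$

*Step 4: reduction to dimension $D=2rk$.* The two profiles are $\vartheta(x+1)$ and $\vartheta(x)$, where $x=\tau/M-i$. They agree outside $\mathcal I=\{\tau:|x|\le1\}$. Inputs outside $\mathcal I$ add the same independent term to both processes, and we discard them.

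For $\tau\in\mathcal I$, replace $E((t-\tau)/M^2)$ by its Taylor polynomial in $x$ of degree $k-1$. The remainder is at most $2M^{-k}$. By (13), doing this in both processes costs at most $Cr\sqrt T\,M^{-k}/\sigma\le e^{-4k^2}$.

Let $P_j$, $j\in[k]$, be the orthonormal Legendre polynomials on $[-1,1]$. Let $z_\tau\in\mathbb R^D$ list the real and imaginary parts of

$$M^{-1/2}P_j(x)\,e^{\mathrm i(\omega_l\tau-\alpha_{i-1}(\tau)\phi_l)}\qquad\text{for all }j,l.$$

Put $Z=\sum_{\tau\in\mathcal I}u^{(\tau)}z_\tau$, and define $z_\tau'$ and $Z'$ using $\alpha_i$. Since $P_j^2\le j+1/2$, both $\|z_\tau\|$ and $\|z_\tau'\|$ are at most $\mu:=k\sqrt{r/M}$.

The two processes are now $\mathbf LZ+\sigma w$ and $\mathbf LZ'+\sigma w$, with the same $T\times D$ matrix $\mathbf L$, whose entries have modulus at most $2$. Put $\varsigma=e^{-2k^2}$, so that $\varsigma\|\mathbf L\|\le\sigma$. Then $\sigma w$ has the law of $\varsigma\mathbf L\zeta$, with $\zeta\sim N(0,I_D)$, plus an independent Gaussian vector. It remains to show that

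$$\mathrm{TV}(Z+\varsigma\zeta,\,Z'+\varsigma\zeta)\le2e^{-4k^2}.\tag{15}$$

*Step 5: matching cumulants.* For $\xi\in\mathbb R^D$,

$$\langle z_\tau,\xi\rangle=M^{-1/2}\sum_l\operatorname{Re}\big(p_l(x)e^{\mathrm i(\omega_l\tau-\alpha_{i-1}(\tau)\phi_l)}\big).$$

Here the $p_l$ are complex polynomials of degree below $k$, with $\sum_l\|p_l\|_{L^2}^2=\|\xi\|^2$ and $|p_l|\le k\|\xi\|$ on $[-1,1]$. We bound derivatives by Markov's inequality $\|P'\|_\infty\le(\deg P)^2\|P\|_\infty$.

Square this expression and sum over $\tau$. The nonoscillating terms form a Riemann sum for $\|\xi\|^2/2$. Its error, and the oscillating terms after Abel summation with (11), total at most $e^{Ck}\|\xi\|^2/M$. Hence

$$\tfrac14\|\xi\|^2\le\sum_\tau\langle z_\tau,\xi\rangle^2\le\|\xi\|^2,\tag{16}$$

and likewise for $z'$.

For $j\le k$, expand $\sum_\tau(\langle z_\tau,\xi\rangle^j-\langle z_\tau',\xi\rangle^j)$. It consists of $(2r)^j$ sums of the form $(4M)^{-j/2}\sum_\tau F(x)e^{\mathrm i\langle\mathbf n,\omega\rangle\tau}$, where $\|\mathbf n\|_1\le k$ and

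$$F(x)=P(x)\big(e^{-\mathrm i\vartheta(x+1)\langle\mathbf n,\phi\rangle}-e^{-\mathrm i\vartheta(x)\langle\mathbf n,\phi\rangle}\big).$$

The polynomial $P$ is a product of $j$ of the $p_l$ or their conjugates.

If $\mathbf n=0$, then $F=0$. Otherwise $F\in C^k(\mathbb R)$ vanishes outside $[-1,1]$, and the product and chain rules give $|F^{(k)}|\le k^{Ck}\|\xi\|^j$. Summing by parts $k$ times and using (11) bounds the sum over $\tau$ by $q^k(2M+k+1)M^{-k}\sup|F^{(k)}|$. Thus

$$\Big|\sum_\tau\big(\langle z_\tau,\xi\rangle^j-\langle z_\tau',\xi\rangle^j\big)\Big|\le e^{Ck^2}M^{1-k}\|\xi\|^j\qquad(j\le k).\tag{17}$$

*Step 6: Fourier inversion.* Since $\nu$ has variance one and an absolutely continuous component, its characteristic function satisfies $|\chi(s)|\le e^{-c\min(s^2,1)}$. By (16), the characteristic functions of $Z$ and $Z'$ are bounded in modulus by

$$\exp\big(-c\min(\|\xi\|^2,\mu^{-2})\big).\tag{18}$$

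For $\|\xi\|\le\gamma/(2\mu)$, expand their logarithms as in Definition II.2. Apply (17) to the orders $j\le k$. The higher orders total at most $2(2M+1)(\mu\|\xi\|/\gamma)^k$. So the logarithms differ by at most $e^{Ck^2}M^{1-k/2}(1+\|\xi\|)^k$.

Now use $|e^a-e^b|\le\max(|e^a|,|e^b|)\,|a-b|$ and (18). Since $D=200k^2$, the difference of the characteristic functions has absolute integral at most $e^{Ck^2}M^{1-k/2}$ over this ball. Outside the ball, (18) and the factor $e^{-\varsigma^2\|\xi\|^2/2}$ from $\varsigma\zeta$ bound the integral by

$$2e^{-c/\mu^2}(2\pi/\varsigma^2)^{D/2}\le e^{Ck^4-cM/k^3}\le M^{-k}.$$

The two densities in (15) therefore differ everywhere by at most $e^{Ck^2}M^{1-k/2}$.

Finally, by (3) and (16), each unit projection of either vector has log moment generating function at most $C\lambda^2$ for $|\lambda|\le\gamma/(2\mu)$. Apply Chernoff's bound on a $1/2$-net of the sphere, which has at most $5^D$ points. Each vector then lies outside a ball of radius $Ck$ with probability at most $e^{-4k^2}$. That ball has volume at most $e^{Ck^2}$. The distance in (15) is thus at most

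$$e^{-4k^2}+e^{Ck^2}M^{1-k/2},$$

which is at most $2e^{-4k^2}$ when $C_0$ is large. This proves (15), hence (14) and claim 3. ∎
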